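\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\bf Minimax Hazard Ratio Estimation for Laplace-Privatized Survival Data with Non-smooth Hazards:\\ The Role of the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong, Chen and Fan (2026) estimate a smooth survivor function from right-censored records whose log-times carry Laplace noise and whose event indicators are randomly flipped. They leave regression open. We determine how accurately a Cox coefficient can be recovered from this release without smoothness. There are $k$ arms of $n$ individuals, with public labels and distinct covariate values, and the privacy budgets are fixed. The baseline hazard is bounded above and below, the censoring densities are bounded, and the coefficient lies in a compact interval that excludes zero. Without noise, two arms suffice for the rate $n^{-1/2}$. With noise, and with an unknown censoring distribution shared by the arms, the minimax rate is $n^{-13/36}$ for two arms, $n^{-4/9}$ for three, and $n^{-1/2}$ for four or more. With known censoring, the worst-case rate is $n^{-4/9}$ for two arms and $n^{-1/2}$ for three or more. With unknown censoring that may differ between arms, it is $n^{-2/9}$ for every fixed $k\ge2$. The upper and lower bounds match up to constants.

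\medskip
\noindent\textbf{Keywords:} censoring; Cox model; deconvolution; local differential privacy; minimax lower bound.
\end{abstract}

\section{Introduction}

Clinical time-to-event data are usually shared so that groups can be compared, and the comparison is usually reported as a hazard ratio. With exact records, the partial likelihood estimates this ratio at the root-$n$ rate \citep{cox,ag}. Two groups are enough, the baseline hazard need not be smooth, and each group may have its own unknown censoring distribution. We ask which of these properties survive when the records are released under local differential privacy (LDP).

The release we study is that of \citet{xcf}. Each individual adds Laplace noise to the logarithm of the observed time and applies randomized response to the event indicator. Assuming at least two derivatives, they obtain a uniform rate for a deconvolution estimator of the survivor function. Their simulations show little benefit from knowing the censoring distribution, their application treats three tumour stages separately, and they name regression as a direction for future work.

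Related work comes from both privacy and measurement error. \citet{egea} give minimax rates for the cumulative hazard when only the indicators are privatized. \citet{hung} study optimal Cox regression under federated privacy, where the mechanism is designed for the regression. For noisy times, \citet{dgj} give minimax rates for a distribution function, and \citet{comte} estimate a hazard function under censoring. \citet{oh} study the bias that noisy times cause in the Cox model and reduce it by simulation and extrapolation. We know of no earlier minimax rate for the Cox coefficient when the times carry additive noise.

In this paper, we find that rate for bounded hazards and a coefficient bounded away from zero. Table~\ref{tab} gives the answer. Under a common censoring distribution, dividing a cohort among three covariate levels rather than two improves the exponent. A fourth level improves it again and restores the parametric rate, although the survivor functions themselves cannot be estimated faster than $n^{-1/5}$. At the level of exponents, knowing the censoring distribution is worth exactly one arm.

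\begin{table}[h]
\centering
\caption{The exponent $\mu$ in the minimax risk $n^{-\mu}$ for the Cox coefficient, under Assumptions~\ref{as:rel}--\ref{as:theta}.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Censoring distributions & $k=2$ & $k=3$ & $k\ge4$\\
\midrule
known & $4/9$ & $1/2$ & $1/2$\\
common (unknown, equal across arms) & $13/36$ & $4/9$ & $1/2$\\
free (unknown, possibly unequal) & $2/9$ & $2/9$ & $2/9$\\
\bottomrule
\end{tabular}
\end{table}

The number of arms matters for the following reason. The noise hides random oscillations of the baseline hazard on cells of length $h\asymp n^{-2/9}$. Like a frailty \citep{elbers}, these oscillations shift the log at-risk function of an arm with relative risk $r$, here by a multiple of $h^2r^2$. The common censoring distribution and the baseline contribute multiples of $1$ and $r$. With three arms, a quadratic in $r$ can imitate a change of the coefficient. With four it cannot. The event indicators might still expose the imitation, and the main work in the lower bound is to show that they need not.

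Several of our tools are borrowed. Second-order corrections and random-sign priors for integral functionals go back to \citet{br} and \citet{bm}, and correlated perturbations of two nuisance functions are used by \citet{robins}. The number $4/9$ is the exponent of \citet{butucea} for a quadratic functional with one degree of smoothness and one of ill-posedness. Our root-$n$ estimator is an instance of higher-order orthogonality \citep{wl,msz}, and our use of convex duality is in the spirit of \citet{donoho}. The new points are the dependence on the number of arms, the exponent $13/36$, and a multiscale inequality that limits the information in the indicators.

Section~\ref{sec:meth} gives the model, the estimators and the theorems. Section~\ref{sec:design} draws consequences for data sharing, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Materials below.

\section{Methodology}\label{sec:meth}

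\subsection{Preliminaries on the Privatized Cox Model}

We work with log-times, rescaled so that the release domain is $[0,1]$. This leaves hazard ratios unchanged. There are $k\ge2$ arms with known covariate values $x_1<\dots<x_k$ and $n$ individuals in each. In arm $j$, the event time $T\ge0$ has hazard $r_j\lambda(t)$ on $[0,1]$, where $r_j=\exp(\theta x_j)$. The censoring time $C\in[0,1]$ is independent of $T$, with $G_j(t)=\Pr(C\ge t)$. A record consists of $Y=\min(T,C)$ and $\delta=I(T\le C)$. Write $\Lambda(t)=\int_0^t\lambda$. The survivor function, the at-risk function, and the sub-densities of events and censorings on $(0,1)$ are
\[
S_j=e^{-r_j\Lambda},\qquad H_j=G_jS_j,\qquad g_{1j}=r_j\lambda H_j,\qquad g_{0j}=-G_j'S_j .
\]
The analyst sees the arm label and the release $(Y^*,\delta^*)$, where
\begin{equation}\label{eq:rel}
Y^*=Y+e,\qquad e\sim\mathrm{Laplace}(0,b),\qquad \Pr(\delta^*=1\mid\delta=l)=p_l .
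\end{equation}
Here $b=1/\epsilon_{\rm time}$ and $p_0=1-p_1=1/\{1+\exp(\epsilon_{\rm RR})\}$. The release is $(\epsilon_{\rm time}+\epsilon_{\rm RR})$-LDP for $(Y,\delta)$.

\begin{definition}[Minimax risk]
Let $R_n=\inf_{\wh\theta}\sup\E|\wh\theta-\theta|$, where the supremum is over the parameters $(\theta,\lambda,G_1,\dots,G_k)$ allowed in Section~\ref{sec:theory}. Under \emph{known} censoring, $\wh\theta$ may depend on $G_1,\dots,G_k$. Under \emph{common} censoring it may not, and $G_1=\dots=G_k=G$. Under \emph{free} censoring it may not, and the $G_j$ may differ.
\end{definition}

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds that hold for all large $n$, uniformly over the parameters. Put $\|f\|_{(p)}^2=\sum_{i=0}^p\int_0^1(f^{(i)})^2$, and let $\|f\|_1$ be the $L^1[0,1]$ norm.

\subsection{Proposed Estimation of the Hazard Ratio}

Laplace noise satisfies $\E(\phi-b^2\phi'')(y+e)=\phi(y)$, the identity behind the deconvolution kernel of \citet{sc}. As in \citet{xcf}, put $\wh\delta=(\delta^*-p_0)/(p_1-p_0)$. Let $u$ and $v$ have compact support in $(0,1)$, with $u$ and $v'$ Lipschitz. Averaging over a block of order $n$ records from arm $j$, define
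\begin{equation}\label{eq:lin}
\wh H_j[u]=\operatorname{ave}\Big\{\int_{-\infty}^{Y_i^*}u-b^2u'(Y_i^*)\Big\},\qquad
\wh g_{1j}[v]=\operatorname{ave}\big\{\wh\delta_i\,(v-b^2v'')(Y_i^*)\big\}.
\end{equation}
Define $\wh g_{0j}[v]$ in the same way with $1-\wh\delta_i$. These statistics are unbiased for $\int uH_j$ and $\int vg_{lj}$. Since the density of $Y^*$ is at most $1/(2b)$,
\begin{equation}\label{eq:var}
\Var\wh H_j[u]\lesssim\|u\|_{(1)}^2/n,\qquad \Var\wh g_{lj}[v]\lesssim\|v\|_{(2)}^2/n .
\end{equation}

Fix a smooth weight $\omega\ge0$ supported where every $H_j$ is bounded below. Two basic estimators come from the identities
\begin{equation}\label{eq:id}
\int\omega\,\frac{g_{1j}}{H_j}=r_j\int\omega\lambda,\qquad
-\int\omega\log H_j=r_j\int\omega\Lambda-\int\omega\log G_j .
\end{equation}
We expand each left side around a pilot estimate of $H_j$ and estimate the linear and bilinear terms by \eqref{eq:lin}. The first identity determines $\theta$ from two arms under any censoring. The second determines it from two arms under known censoring, and from three under common censoring.

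Two one-step corrections improve on these estimators. With four arms and common censoring, we apply a third divided difference in the relative risks, so that the error of the pilot baseline enters only through its cube. A known censoring distribution serves as a fourth arm with relative risk zero. With two arms and common censoring, we combine $g_{01}$ and $g_{02}$ using a deliberately oversmoothed pilot, which shrinks the bilinear term. Supplement~A gives the formulas.

\subsection{Asymptotic Properties}\label{sec:theory}

Fix $k$, the covariate values, and a constant $L>1$.

\begin{assumption}\label{as:rel}
The records, the Laplace errors and the random flips in \eqref{eq:rel} are mutually independent. The budgets $\epsilon_{\rm time},\epsilon_{\rm RR}\in(0,\infty)$ are fixed and known.
\end{assumption}

\begin{assumption}\label{as:bd}
The baseline hazard is measurable, with $1/L\le\lambda\le L$ on $[0,1]$. Each $G_j$ is $L$-Lipschitz on $[0,1]$. An administrative censoring atom $G_j(1)$ at the end of follow-up is allowed but not required.
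\end{assumption}

\begin{assumption}\label{as:theta}
The coefficient lies in a known compact interval $\Theta$ of positive length, and $0\notin\Theta$.
\end{assumption}

\begin{theorem}[Attainable Rates]\label{thm:up}
Under Assumptions~\ref{as:rel}--\ref{as:theta}, $R_n\lesssim n^{-\mu}$ in each case of Table~\ref{tab}.
\end{theorem}

\begin{theorem}[Matching Lower Bounds]\label{thm:low}
Under Assumptions~\ref{as:rel}--\ref{as:theta}, $R_n\gtrsim n^{-\mu}$ in each case of Table~\ref{tab}.
\end{theorem}

The next result shows what happens if smoothness is added, or if $\theta$ may approach zero.

\begin{theorem}[Role of the Assumptions]\label{thm:role}
Let Assumptions~\ref{as:rel} and~\ref{as:bd} hold, and let $\Theta$ be any compact interval of positive length. For every $k\ge2$ and each of the three censoring models, the following hold.
\begin{enumerate}
\item[(i)] If all $g_{1j}$ and $H_j$ are also required to have two derivatives bounded by a fixed constant on $[0,1/(2L)]$, then $R_n\lesssim n^{-1/2}$.
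\item[(ii)] Without that requirement, if $0\in\Theta$, then $R_n\gtrsim n^{-17/36}$.
\item[(iii)] Without that requirement, the minimax risk for $S_j$ in the uniform norm is $\gtrsim n^{-1/5}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) uses the degree of smoothness assumed by \citet{xcf}. With that smoothness, their framework extends to the hazard ratio at the parametric rate. Table~\ref{tab} shows how far it extends without it. Part (ii) shows that the root-$n$ entries of the table need $0\notin\Theta$.
\end{remark}

\begin{remark}
The first row of Table~\ref{tab} is a worst case over known censoring distributions, and its lower bound holds for $G_j(t)=1-t$. Particular known distributions can be easier. If $C\equiv1$, then $\Pr(\delta=0)=S_j(1)$, and the indicators alone give the root-$n$ rate.
\end{remark}

\section{Consequences for Data Sharing}\label{sec:design}

The METABRIC example of \citet{xcf} has three stages. If a log-linear stage effect is posited, it belongs to the middle column of Table~\ref{tab}, where the three censoring models give three different exponents. Their finding that knowledge of censoring matters little for a smooth survivor function therefore does not carry over to a hazard ratio with a non-smooth baseline.

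The value of the indicators also depends on the design. Under known censoring, or common censoring with $k\ge3$, our rate-optimal estimators never use $\delta^*$. Withholding the indicators then saves the budget $\epsilon_{\rm RR}$ and leaves the exponent unchanged. In the remaining cases, the times alone do not identify $\theta$, as the construction in Supplement~B.2 shows. These conclusions concern worst-case rates, and we make no claim about finite-sample performance.

\section{Discussion and Conclusion}\label{sec:disc}

For bounded hazards and a coefficient bounded away from zero, we have determined the minimax rate for the Cox coefficient under the release \eqref{eq:rel}. The parametric rate is attainable exactly when there are at least three arms with known censoring, or at least four with common censoring.

Several questions remain. Our lower bounds concern this release and do not cover other LDP mechanisms. The budgets are fixed, and the arm labels are public. We have not determined the rates for smoothness between Assumption~\ref{as:bd} and Theorem~\ref{thm:role}(i), nor the exact rates when $0\in\Theta$.

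\begin{thebibliography}{99}\small
\bibitem[Andersen and Gill(1982)]{ag} Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\bibitem[Bickel and Ritov(1988)]{br} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem[Birg\'e and Massart(1995)]{bm} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\bibitem[Butucea(2007)]{butucea} Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930.
\bibitem[Comte et~al.(2017)]{comte} Comte, F., Mabon, G. and Samson, A. (2017). Spline regression for hazard rate estimation when data are censored and measured with error. \emph{Stat. Neerl.} 71, 115--140.
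\bibitem[Cox(1972)]{cox} Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B} 34, 187--220.
\bibitem[Dattner et~al.(2011)]{dgj} Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. \emph{Ann. Statist.} 39, 2477--2501.
\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem[Eg\'ea and Escobar-Bach(2023)]{egea} Eg\'ea, M. and Escobar-Bach, M. (2023). Local differential privacy in survival analysis using private failure indicators. arXiv:2311.01303.
\bibitem[Elbers and Ridder(1982)]{elbers} Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.
\bibitem[Hung and Yu(2025)]{hung} Hung, E. K. H. and Yu, Y. (2025). Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. arXiv:2508.19640.
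\bibitem[Mackey et~al.(2018)]{msz} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. ICML}.
\bibitem[Oh et~al.(2018)]{oh} Oh, E. J., Shepherd, B. E., Lumley, T. and Shaw, P. A. (2018). Considerations for analysis of time-to-event outcomes measured with error: bias and correction with SIMEX. \emph{Stat. Med.} 37, 1276--1289.
\bibitem[Robins et~al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem[Stefanski and Carroll(1990)]{sc} Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\bibitem[Waterman and Lindsay(1996)]{wl} Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
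\bibitem[Xiong et~al.(2026)]{xcf} Xiong, Y., Chen, L.-P. and Fan, L. (2026). De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320.
\end{thebibliography}

\clearpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section*{A. Proof of Theorem 1}

On $[0,1/(2L)]$ we have $G_j\ge1/2$. There each $H_j$ is Lipschitz and bounded below, and each $g_{lj}$ is bounded. Fix a compact interval $J\subset(0,1/(2L))$ and a smooth, nonzero $\omega\ge0$ supported in its interior. Let $K$ be a smooth symmetric density supported in $[-1,1]$, and let $K_s=s^{-1}K(\cdot/s)$. Put
\[
h=n^{-2/9}\ \le\ \rho=(\log n/n)^{1/5}\ \le\ m=n^{-5/36}.
\]
Each arm is split into a fixed number of blocks, and each stage of estimation uses fresh blocks. ``Error'' means root mean squared error given the earlier stages. Estimates of $\theta$ are projected onto $\Theta$, and are set to a fixed point of $\Theta$ if undefined.

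\medskip\noindent{\bf The pilot.}
Let $\wt H_j(t)=\wh H_j[K_\rho(t-\cdot)]$. For $p\le2$, the summands of $\wt H_j^{(p)}(t)$ are $O(\rho^{-p-2})$, have variance $O(\rho^{-2p-3})$, and are $O(n)$-Lipschitz in $t$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives $\sup_J|\wt H_j^{(p)}-K_\rho^{(p)}*H_j|\lesssim\rho^{1-p}$ with probability $1-O(1/n)$. On this event, with $d_j=H_j-\wt H_j$,
\begin{equation}\label{eq:pilot}
|d_j|\lesssim\rho,\qquad |\wt H_j'|\lesssim1,\qquad |\wt H_j''|\lesssim1/\rho\qquad\text{on }J .
\end{equation}
We work on this event. Its complement adds $O(1/n)$ to the first two moments of $|\wh\theta-\theta|$.

\begin{lemma}\label{lem:bil}
Let $\phi$ be a known Lipschitz function that vanishes outside the support of $\omega$.
\begin{enumerate}
\item[(a)] If $|\phi|\lesssim a$ and $|\phi'|\lesssim a/\rho$, and $g$ is any of the sub-densities, then $\int\phi\,d_jg$ can be estimated with error $O(ah)$.
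\item[(b)] If $|\phi|+|\phi'|\lesssim1$, then $\int\phi\,d_j^2$ can be estimated with error $O(h^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $a=1$ in (b). By \eqref{eq:pilot}, $f=\phi d_j$ is $O(a)$-Lipschitz. From one block, form
\[
\wh f(t)=\wh H_j[\phi K_h(t-\cdot)]-\int\phi K_h(t-\cdot)\wt H_j .
\]
This function is smooth, is supported in $J$, and has mean $K_h*f$. By \eqref{eq:var}, $\Var\wh f^{(p)}(t)\lesssim a^2h^{-2p-3}/n$. By linearity, for bounded $w$,
\[
\Var\Big(\int\wh fw\Big)\lesssim\|\phi\,(K_h*w)\|_{(1)}^2/n .
\]

For (a), use $\wh g[\wh f]$ from a second block. Its bias is $\int(K_h*f-f)g=O(ah)$. Its variance is at most of order
\[
n^{-1}\|\phi\,(K_h*g)\|_{(1)}^2+n^{-1}\E\|\wh f\|_{(2)}^2\lesssim a^2\big(h^{-2}/n+h^{-7}/n^2\big)\lesssim a^2h^2,
\]
because $1/n=h^{9/2}$.

For (b), use $\wh H_j[\wh f]-\int\wh f\wt H_j$ from a second block. Since $d_j$ is Lipschitz, the same calculation gives variance $O(1/n+h^{-5}/n^2)=O(h^4)$. By symmetry of $K$, the bias is
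\[
-\frac12\iint K_h(s)\{f(t+s)-f(t)\}\{d_j(t+s)-d_j(t)\}\,ds\,dt=O(h^2).\qedhere
\]
\end{proof}

In the next two steps, $\theta$ is a Lipschitz function of a ratio whose denominator is bounded away from zero. We project the estimated ratio onto its range over $\Theta$. The error for $\theta$ is then bounded by a constant times the errors of the numerator and denominator.

\medskip\noindent{\bf The rate $n^{-2/9}$.}
Expand
\[
\int\omega\,\frac{g_{1j}}{H_j}=\int\frac{\omega}{\wt H_j}\,g_{1j}-\int\frac{\omega}{\wt H_j^2}\,d_jg_{1j}+O(\rho^2).
\]
The first term is estimated with error $O(n^{-1/2}/\rho)$ by \eqref{eq:var}, and the second with error $O(h)$ by Lemma~\ref{lem:bil}(a). The total error is $O(h)$. By \eqref{eq:id}, the ratio of these integrals for arms 2 and 1 is $\exp\{\theta(x_2-x_1)\}$. This gives error $O(n^{-2/9})$ in every model.

\medskip\noindent{\bf The rate $n^{-4/9}$.}
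Let $A_j=-\int\omega\log H_j$. Then
\[
A_j=-\int\omega\log\wt H_j-\int\frac{\omega}{\wt H_j}\,d_j+\frac12\int\frac{\omega}{\wt H_j^2}\,d_j^2+O(\rho^3),
\]
which is estimated with error $O(h^2)$ by \eqref{eq:var} and Lemma~\ref{lem:bil}(b). Under known censoring, \eqref{eq:id} gives $r_j\int\omega\Lambda$, and two arms suffice. Under common censoring,
\[
\frac{A_3-A_2}{A_2-A_1}=\frac{r_3-r_2}{r_2-r_1}=\frac{\int_{x_2}^{x_3}e^{\theta x}dx}{\int_{x_1}^{x_2}e^{\theta x}dx}.
\]
The logarithmic derivative in $\theta$ is a weighted mean over $[x_2,x_3]$ minus one over $[x_1,x_2]$, so it is positive. Also $|A_2-A_1|\gtrsim1$, because $0\notin\Theta$. Both cases give error $O(n^{-4/9})$.

\medskip\noindent{\bf The rate $n^{-1/2}$.}
Under common censoring with $k\ge4$, put $F_j=H_j$ for $j\le4$. Under known censoring with $k\ge3$, put $F_j=H_j/G_j$ for $j\le3$, and set $F_4\equiv1$, $G\equiv1$ and $r_4=0$ for all $\theta$. In both cases $F_j=Ge^{-r_j\Lambda}$. The corresponding pilots $\wt F_j$ are $O(1)$-Lipschitz and within $O(\rho)$ of $F_j$ on $J$.

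Let $\wt\theta$ be the estimator of the previous step, with relative risks $\wt r_j$, and put $\tau=\rho+|\wt\theta-\theta|$. The functions
\[
\wt\Lambda=\frac{\log(\wt F_1/\wt F_2)}{\wt r_2-\wt r_1},\qquad \wt G=\wt F_1e^{\wt r_1\wt\Lambda}
\]
are $O(1)$-Lipschitz and within $O(\tau)$ of $\Lambda$ and $G$ on $J$. Define
\[
w_j=\prod_{l\le4,\ l\ne j}(\wt r_j-\wt r_l)^{-1},\qquad \Psi=\sum_{j=1}^4w_j\int\omega\,e^{\wt r_j\wt\Lambda}F_j .
\]
The $w_j$ are bounded and the test functions are Lipschitz, so \eqref{eq:lin} gives an estimate $\wh\Psi$ with error $O(n^{-1/2})$. Since $\sum_jw_j\wt r_j^{\,p}=0$ for $p=0,1,2$,
\[
\Psi=\int\omega G\sum_jw_j\,e^{\wt r_j(\wt\Lambda-\Lambda)}e^{(\wt r_j-r_j)\Lambda}
=(\wt\theta-\theta)\,w_*\int\omega G\Lambda+O\big(\tau^3+\tau|\wt\theta-\theta|\big),
\]
where $w_*=\wt\theta^{-1}\sum_jw_j\wt r_j\log\wt r_j$ and $0\log0=0$. By the mean value theorem for divided differences, $w_*=-1/(6\wt\theta r_*^2)$ for some $r_*\in(0,\max_j\wt r_j)$. Hence $|w_*|\gtrsim1$, and $\wh\theta=\wt\theta-\wh\Psi/(w_*\int\omega\wt G\wt\Lambda)$ satisfies
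\[
\E|\wh\theta-\theta|\lesssim n^{-1/2}+\rho^3+\rho n^{-4/9}+n^{-8/9}\lesssim n^{-1/2}.
\]

\medskip\noindent{\bf The rate $n^{-13/36}$.}
Consider two arms with common censoring hazard $\nu=-G'/G$. Put
\[
Z=\log(H_1/H_2)=(r_2-r_1)\Lambda,\qquad \kappa=r_1/(r_2-r_1).
\]
The map $\theta\mapsto\kappa$ is bi-Lipschitz on $\Theta$. Let $\wt\kappa$ come from the estimator with error $O(h)$, and let $W=H_1e^{\wt\kappa Z}=Ge^{(\wt\kappa-\kappa)Z}$. Integration by parts gives
\begin{equation}\label{eq:two}
(\wt\kappa-\kappa)A=\int\omega\nu W-\int\omega'W,\qquad\text{where } A=\int\omega WZ'\ \text{ and }\ |A|\gtrsim1 .
\end{equation}
Let $\wt Z,\wt W,\wt A$ be the plug-in versions based on $\wt H_1,\wt H_2$. Then
\[
A-\wt A=\int\omega(W-\wt W)\wt Z'-\int(\omega W)'(Z-\wt Z)=O(\rho).
\]
As $\rho h=o(n^{-13/36})$, it suffices to estimate the right side of \eqref{eq:two} with error $O(n^{-13/36})$, divide by $\wt A$, and subtract the result from $\wt\kappa$. Linearizing $W$ in $(d_1,d_2)$ estimates $\int\omega'W$ with error $O(n^{-1/2}+\rho^2)$, which is small enough.

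For the other integral, let $\bar Z=K_m*\wt Z$. On the support of $\omega$ we have $|\bar Z-\wt Z|\lesssim m$, $|\bar Z'|\lesssim1$ and $|\bar Z''|\lesssim1/m$. Define
\[
F(\bar z,z)=e^{\wt\kappa z}-(1+\wt\kappa)e^{\wt\kappa\bar z}+\wt\kappa e^{(1+\wt\kappa)\bar z-z}.
\]
Both $F$ and its gradient vanish when $z=\bar z$. Since $\nu W=g_{01}e^{\wt\kappa Z}$ and $g_{02}=g_{01}e^{-Z}$,
\[
\nu W=(1+\wt\kappa)e^{\wt\kappa\bar Z}g_{01}-\wt\kappa e^{(1+\wt\kappa)\bar Z}g_{02}+F(\bar Z,Z)\,g_{01}.
\]
By \eqref{eq:var}, the integrals of the first two terms against $\omega$ are estimated with error $O(n^{-1/2}/m)$. For the third, write
\[
\omega F(\bar Z,Z)=\phi_0+\phi_1d_1-\phi_2d_2+O(\rho^2),\qquad
\phi_0=\omega F(\bar Z,\wt Z),\quad \phi_j=\omega\,\partial_zF(\bar Z,\wt Z)/\wt H_j .
\]
The gradient of $F$ at $(\bar Z,\wt Z)$ is $O(m)$. Therefore $\|\phi_0\|_{(2)}\lesssim1+m/\rho\lesssim1/m$, while $|\phi_j|\lesssim m$ and $|\phi_j'|\lesssim1$ for $j=1,2$. Apply \eqref{eq:var} to $\int\phi_0g_{01}$, and Lemma~\ref{lem:bil}(a) with $a=m$ to $\int\phi_jd_jg_{01}$. The total error is
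\[
O\big(n^{-1/2}/m+mh+\rho^2\big)=O(n^{-13/36}).
\]
This completes the proof. \qed

\section*{B. Proof of Theorem 2}

\subsection*{B.1. Preliminary lemmas}

We identify a $k$-tuple $P$ of laws of $(Y,\delta)$ with the functions $(H_j,g_{1j})_{j\le k}$. This identification is linear, so it also applies to mixtures and differences. For test functions $z=(u_j,v_j)_{j\le k}$ on $[0,1]$, with no boundary conditions, put
\[
\langle P,z\rangle=\sum_j\int_0^1(u_jH_j+v_jg_{1j}),\qquad
M^2=\sum_j\big(\|u_j\|_{(1)}^2+\|v_j\|_{(2)}^2\big),\qquad V=\sum_j\|v_j\|_1 .
\]
Then $M$ is a Hilbert norm. Let $\|\Delta\|_*=\sup_{M\le1}\langle\Delta,z\rangle$ be its dual. Write $QP_j$ for the density of one released record from arm $j$, and $\mathbb Q_P$ for the law of the whole release.

\begin{lemma}\label{lem:chi}
If $\Delta$ is a linear combination of differences of such tuples, then
$\sum_j\int(Q\Delta_j)^2/QP_j\lesssim\|\Delta\|_*^2$ for every $P$. Consequently,
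\[
\chi^2(\mathbb Q_{P'},\mathbb Q_P)\le\exp\{O(n\|P'-P\|_*^2)\}-1 .
\]
\end{lemma}

\begin{proof}
Let $f_b$ be the Laplace density. Because $Y\in[0,1]$, we have $QP_j(y^*,\delta^*)\ge p_0e^{-1/b}f_b(y^*)$. Take $\Xi$ with $\int\Xi^2\,QP_j\le1$, and let $\Xi_l(y)=\E\{\Xi(y,\delta^*)\mid\delta=l\}$. Then $\int\Xi_l^2f_b\lesssim1$. The function $\phi_l=f_b*\Xi_l$ satisfies $|\phi_l|+|\phi_l'|\lesssim1$ on $[0,1]$, and $b^2\phi_l''=\phi_l-\Xi_l$. Hence $\|\phi_l\|_{(2)}\lesssim1$. In arm $j$,
\[
\E\,\Xi(Y^*,\delta^*)=\E\,\phi_\delta(Y)=\phi_0(0)+\int\phi_0'H_j+\int(\phi_1-\phi_0)g_{1j}.
\]
The constant cancels in differences, so $|\int\Xi\,Q\Delta_j|\lesssim\|\Delta\|_*$. The supremum over $\Xi$ gives the first claim. The second follows because $1+\chi^2$ is multiplicative over independent records.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mathcal C$ be a compact convex subset of the dual space, and let $D(z)=\sup_{\Gamma\in\mathcal C}\langle\Gamma,z\rangle$. If $\langle\Delta,z\rangle\le D(z)+sM$ for all $z$, then $\|\Delta-\Gamma\|_*\le s$ for some $\Gamma\in\mathcal C$.
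\end{lemma}

\begin{proof}
Let $\Gamma$ be the projection of $\Delta$ onto $\mathcal C$, and let $z$ be the Riesz representer of $\Delta-\Gamma$. Then $D(z)=\langle\Gamma,z\rangle$, so $\|\Delta-\Gamma\|_*^2\le s\|\Delta-\Gamma\|_*$.
\end{proof}

\noindent{\bf Oscillations.}
Call $s$ dyadic if it is a negative power of two. The $s$-cells are the intervals $I=[t_I,t_I+s)$ that partition $[0,1)$. For a small constant $a_0>0$, let
\[
\zeta(x)=a_0\sin2\pi x,\qquad \psi(x)=a_0(\cos2\pi x-\cos4\pi x).
\]
Both have mean zero and vanish at the integers. About $x=1/2$, $\zeta$ is odd and $\psi$ is even. Also $\int_0^1\psi\zeta'=\pi a_0^2$. For $\varphi\in\{\zeta,\psi\}$, let $\mathcal F_s(\varphi)$ be the set of functions equal to $a_Is\varphi(t/s)$ on each $s$-cell $I$, with $|a_I|\le1$. Its members are $O(a_0)$-Lipschitz and vanish at the ends of every cell.

For a set $\mathcal M$ of at most three dyadic numbers, the reference parameters are
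\[
G_0(t)=1-t,\qquad \lambda(t)=1+a_0\sum_{m\in\mathcal M}\operatorname{sign}\sin(2\pi t/m),\qquad S_j=e^{-r_j\Lambda}.
\]
Here $r_j=e^{\theta x_j}$, and $\theta$ is a fixed interior point of $\Theta$. All baseline hazards and censoring densities constructed below equal $1+O(a_0)+o(1)$. We fix $a_0$ so small that they satisfy Assumption~\ref{as:bd} for large $n$.

On an $s$-cell, a square wave of dyadic period $m>s$ is constant. One of dyadic period $m<s$ is invariant under a shift by $s/2$, which reverses the sign of $\zeta(t/s)$. Therefore
\begin{equation}\label{eq:orth}
\int_I\zeta(t/s)\lambda(t)\,dt=
\begin{cases}2a_0^2s/\pi,&s\in\mathcal M,\\0,&s\notin\mathcal M.\end{cases}
\end{equation}

The next lemma shows that random oscillations may be replaced by their average. Let $\sigma$ be a step function with independent uniform signs $\sigma_I$ on the $h$-cells.

\begin{lemma}\label{lem:mix}
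Let $h\notin\mathcal M$ be dyadic, $\ell\in\mathcal F_h(\zeta)$ and $\gamma_j\in\mathcal F_h(\psi)$. Suppose that all $\gamma_j$ vanish or that $\lambda$ is constant on each $h$-cell. Let $P_\sigma$ be tuples of laws with
\[
H_j=(G_0+\sigma\gamma_j)\exp(-\tau_1\Lambda-\tau_2\sigma\ell),\qquad g_{1j}=(\tau_3\lambda+\tau_4\sigma\ell')H_j ,
\]
where the $\tau_i=O(1)$ are constants that may depend on $j$. With $\bar P=\E_\sigma P_\sigma$,
\[
\chi^2(\E_\sigma\mathbb Q_{P_\sigma},\mathbb Q_{\bar P})\le\exp\{O(n^2h^9)\}-1 .
\]
\end{lemma}

\begin{proof}
On a cell $I$, the functions depend on $\sigma$ only through $\sigma_I$. So $P_\sigma=\bar P+\sum_I\sigma_I\Delta_I$, where $\Delta_I$ consists of the parts $(H^o,g^o)$ that are odd in $\sigma_I$, restricted to $I$. Fix an arm and let $E=e^{-\tau_1\Lambda}$. The even part of $H$ is $G_0E+O(h^2)$, and
\[
H^o=E(t_I)\{\gamma_j-\tau_2G_0(t_I)\ell\}+O(h^2),\qquad g^o=\tau_3\lambda H^o+\tau_4\ell'G_0E+O(h^2).
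\]
Thus $H^o=O(h)$ and $g^o=O(1)$. By \eqref{eq:orth} and the hypothesis, each of $\ell$, $\gamma_j$, $\lambda\ell$ and $\lambda\gamma_j$ integrates to zero over $I$. Integration by parts then gives
\[
\int_I\ell'G_0E=\int_I\ell\,(1+\tau_1\lambda G_0)E=O(h^3),\qquad \int_I(t-t_I)\ell'=0 .
\]
It follows that $\int_IH^o$, $\int_Ig^o$ and $\int_I(t-t_I)g^o$ are all $O(h^3)$. Expanding $u_j$ to order zero and $v_j$ to order one at $t_I$ yields
\[
|\langle\Delta_I,z\rangle|\lesssim h^3M+h^{5/2}\sum_j\big(\|u_j'\|_{L^2(I)}+\|v_j''\|_{L^2(I)}\big).
\]
The squares sum over the $1/h$ cells to $O(h^5M^2)$. Hence, for all real $a_I$,
\begin{equation}\label{eq:gram}
\Big\|\sum_Ia_I\Delta_I\Big\|_*^2\lesssim h^5\sum_Ia_I^2 .
\end{equation}
By Lemma~\ref{lem:chi}, the Gram matrix $N_{II'}=n\sum_j\int Q\Delta_{I,j}\,Q\Delta_{I',j}/Q\bar P_j$ has operator norm $O(nh^5)$. With an independent copy $\sigma'$ of the sign vector,
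\[
1+\chi^2=\E\prod_j\Big(\int\frac{QP_{\sigma,j}\,QP_{\sigma',j}}{Q\bar P_j}\Big)^n
\le\E e^{\sigma^\top N\sigma'}\le\E e^{|N\sigma|^2/2}\le\exp\{O(n^2h^{10}/h)\}.\qedhere
\]
\end{proof}

The last lemma uses the roughness of $\lambda$. Define $B_p=\sum_jr_j^{\,p}v_jS_j$. The $r_j$ are distinct and positive, so inverting a Vandermonde matrix gives
\begin{equation}\label{eq:vdm}
V\lesssim\sum_{p=1}^k\|B_p\|_1 .
\end{equation}
Each scale in $\mathcal M$ lets us control one more of the $B_p$.

\begin{lemma}\label{lem:rough}
For $m\in\mathcal M$ and absolutely continuous functions $f$ and $B$,
\begin{equation}\label{eq:rough}
m\|B\|_1\lesssim\sup_{\gamma\in\mathcal F_m(\zeta)}\int\gamma\,(f+\lambda B)+m^2\big(\|f'\|_1+\|B'\|_1\big).
\end{equation}
In particular, for $1\le p<k$,
\begin{equation}\label{eq:chain}
m\|B_{p+1}\|_1\lesssim\|B_p\|_1+m^2M .
\end{equation}
\end{lemma}

\begin{proof}
On each $m$-cell, take $a_I=\operatorname{sign}B(t_I)$. By \eqref{eq:orth},
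\[
\int_I\gamma\,(f+\lambda B)=\frac{2a_0^2}{\pi}\,m^2|B(t_I)|+O\Big(m^2\int_I(|f'|+|B'|)\Big).
\]
Also $m\int_I|B|\le m^2|B(t_I)|+m^2\int_I|B'|$. Summing over the cells proves \eqref{eq:rough}.

For \eqref{eq:chain}, take $B=B_{p+1}$ and $f=-\sum_jr_j^{\,p}v_j'S_j$. Then $\|f'\|_1+\|B'\|_1\lesssim M$ and $f+\lambda B=-B_p'$. Finally, $-\int\gamma B_p'=\int\gamma'B_p\lesssim\|B_p\|_1$.
\end{proof}

\noindent{\bf The reduction.}
From now on, let $h$ be dyadic with $c_0n^{-2/9}/2<h\le c_0n^{-2/9}$. We will construct two families $P^A_\sigma$ and $P^B_\sigma$ in the model, with coefficients $\theta$ and $\theta'$, where $|\theta'-\theta|=\eta$. Each family is either constant in $\sigma$ or of the form in Lemma~\ref{lem:mix}. Their averages will satisfy
\begin{equation}\label{eq:goal}
\|\bar P^A-\bar P^B\|_*\le h^{9/4}.
\end{equation}
Since $nh^{9/2}\le c_0^{9/2}$, Lemmas~\ref{lem:chi} and~\ref{lem:mix} then put the two mixtures of releases within total variation $1/2$, provided the constant $c_0$ is small. The two average risks of any estimator sum to at least $\eta/2$, so $R_n\ge\eta/4$.

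We write $r_j'=e^{\theta'x_j}$. A small constant $c$ in $\eta$ is chosen last, and the implicit constants do not depend on it.

The entries $1/2$ in Table~\ref{tab} need no oscillation. Keep $\lambda=1$ and $G_j=G_0$, and change only $\theta$. Then $\|P^A-P^B\|_*\lesssim\eta$, so $\eta=ch^{9/4}\asymp n^{-1/2}$ satisfies \eqref{eq:goal}.

\subsection*{B.2. The exponents $2/9$ and $13/36$}

For free censoring and any $k$, take
\[
\mathcal M=\emptyset,\qquad \eta=ch,\qquad \alpha=1 .
\]
For common censoring and $k=2$, take
\[
\mathcal M=\{m\}\ \text{with}\ m\asymp h^{5/8},\qquad \eta=chm,\qquad \alpha=\frac{r_2-r_1}{r_2'-r_1'} .
\]
In both cases, let $\theta'=\theta+\eta$, $\ell(t)=h\zeta(t/h)$ and $\Lambda_\sigma=\Lambda+\sigma\ell$.

Family $A$ has cumulative baseline $\Lambda_\sigma$ and censoring functions $G_0+\sigma\gamma_j$, where $\gamma_j\in\mathcal F_h(\psi)$ will be chosen below. Under common censoring we require $\gamma_1=\gamma_2$. Let $P^0_\sigma$ denote this family when all $\gamma_j=0$.

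Family $B$ has cumulative baseline $\alpha\Lambda_\sigma$ and censoring functions $G_0\exp\{(\alpha r_j'-r_j)\Lambda_\sigma\}$. We have $\alpha r_j'-r_j=O(\eta)$, and in the common case this number does not depend on $j$. Both families lie in the model and satisfy Lemma~\ref{lem:mix}.

Family $B$ has exactly the at-risk functions of $P^0_\sigma$, and the event sub-densities differ by $O(\eta)$. Hence
\begin{equation}\label{eq:tar1}
|\langle\bar P^B-\bar P^0,z\rangle|\lesssim\eta V .
\end{equation}
The difference $\Gamma=\bar P^A-\bar P^0$ is linear in the $\gamma_j$. Its components in arm $j$ are
\[
-\gamma_jS_j\sinh(r_j\ell)\qquad\text{and}\qquad r_j\gamma_jS_j\{\ell'\cosh(r_j\ell)-\lambda\sinh(r_j\ell)\}.
\]
Let $\mathcal C$ be the set of all such $\Gamma$, which is a linear image of a cube. Let $D=D(z)$ be as in Lemma~\ref{lem:dual}.

By parity, $\int_I\gamma_j\sinh(r_j\ell)=0$ on each $h$-cell. If $\gamma_j$ has coefficient $a_{jI}$ on $I$, then the contribution of arm $j$ and cell $I$ to $\langle\Gamma,z\rangle$ is
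\[
\pi a_0^2\,a_{jI}\,h^2\,(r_jv_jS_j)(t_I)+O\Big(h^3\int_I(|u_j|+|u_j'|)+h^2\int_I(|v_j|+|v_j'|)\Big).
\]
The remainders sum to $O(\mathcal R)$, where $\mathcal R=h^3M+h^2V+h^2\sum_j\|v_j'\|_1$. The standard interpolation inequality $\|v'\|_1\lesssim s^{-1}\|v\|_1+s\|v''\|_1$, used with $s=h^{1/3}$, gives
\[
\mathcal R\lesssim h^{5/3}V+h^{7/3}M .
\]
As in Lemma~\ref{lem:rough}, passing from absolute values at the points $t_I$ to $L^1$ norms costs a further $O(\mathcal R)$.

\emph{Free censoring.} Choose $a_{jI}=\operatorname{sign}v_j(t_I)$. This gives $hV\lesssim D+\mathcal R$. The term $h^{5/3}V$ is absorbed on the left, so
\[
hV\lesssim D+h^{9/4}M .
\]

\emph{Common censoring.} Choose $a_{1I}=a_{2I}=\operatorname{sign}B_1(t_I)$. This gives $h\|B_1\|_1\lesssim D+\mathcal R$. By \eqref{eq:chain} and \eqref{eq:vdm},
\[
hmV\lesssim D+h^{5/3}V+h^{7/3}M+hm^2M .
\]
Here $hm\asymp h^{13/8}$ and $hm^2\asymp h^{9/4}$. Since $5/3>13/8$, absorption gives
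\[
hmV\lesssim D+h^{9/4}M .
\]

In both cases, \eqref{eq:tar1} yields $\langle\bar P^B-\bar P^0,z\rangle\le D(z)+h^{9/4}M$ for all $z$ once $c$ is small. Lemma~\ref{lem:dual} provides $\gamma_j$ for which \eqref{eq:goal} holds. The separations are $\eta\asymp n^{-2/9}$ and $\eta\asymp h^{13/8}\asymp n^{-13/36}$, respectively.

\subsection*{B.3. The exponent $4/9$}

\noindent{\bf Matching the at-risk functions.}
Suppose that
\begin{equation}\label{eq:quad}
r_j=\alpha_0+\alpha_1r_j'-\beta r_j'^{\,2}+\xi_j\quad(j\le k),\qquad
\beta\ge0,\qquad |\alpha_0|+|\alpha_1-1|+\beta\lesssim ch^2,
\end{equation}
with $\xi=\max_j|\xi_j|\lesssim h^2$. For small $c$, we can choose $\ell\in\mathcal F_h(\zeta)$ such that $\int_I\ell^2/2=\beta\int_I\Lambda$ on every $h$-cell.

Family $B$ has cumulative baseline $\alpha_1\Lambda+\sigma\ell$ and common censoring function $G_0e^{-\alpha_0\Lambda}$. It satisfies Lemma~\ref{lem:mix} with all $\gamma_j=0$, provided $h\notin\mathcal M$. Put
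\[
U_j=\exp\{-(\alpha_0+\alpha_1r_j')\Lambda\}\cosh(r_j'\ell).
\]
The average $\bar P^B$ has components $G_0U_j$ and $-G_0(U_j'+\alpha_0\lambda U_j)$. Let $P^0$ be the tuple with parameters $(\theta,\lambda,G_0)$, whose components are $G_0S_j$ and $-G_0S_j'$. Since $G_0(1)=0$ and $U_j(0)=S_j(0)$, integration by parts has no boundary terms and gives
\[
\langle\bar P^B-P^0,z\rangle=\sum_j\int\{u_jG_0+(v_jG_0)'\}(U_j-S_j)-\alpha_0\sum_j\int v_j\lambda G_0U_j .
\]
By \eqref{eq:quad},
\[
U_j-S_j=r_j'^{\,2}S_j\,(\ell^2/2-\beta\Lambda)+O(h^4+\xi).
\]
The function $\ell^2/2-\beta\Lambda$ is $O(h^2)$ and integrates to zero over each cell. It is tested against $\{u_jG_0+(v_jG_0)'\}S_j$, whose derivative has $L^1$ norm $O(M)$. Therefore
\begin{equation}\label{eq:tar2}
|\langle\bar P^B-P^0,z\rangle|\lesssim(h^3+\xi)M+|\alpha_0|V .
\end{equation}

To obtain \eqref{eq:quad}, put $\eta=ch^2\asymp n^{-4/9}$ and $\theta'=\theta+\eta\operatorname{sign}\theta$. The function $r\mapsto r^{\theta/\theta'}$ is concave and maps $r_j'$ to $r_j$. Interpolate it by a quadratic $\alpha_0+\alpha_1r-\beta r^2$. Use the nodes $0,r_1',r_2'$ if $k=2$, and $r_1',r_2',r_3'$ if $k=3$. Concavity gives $\beta\ge0$. The nodes are separated, and at the nodes the function is within $O(\eta)$ of the identity. So \eqref{eq:quad} holds with $\xi=0$.

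\medskip\noindent{\bf Two arms with known censoring.}
Here $\alpha_0=0$, so family $B$ has censoring function $G_0$. Take $\mathcal M=\emptyset$ and $P^A=P^0$. Then \eqref{eq:tar2} implies \eqref{eq:goal}.

\medskip\noindent{\bf Three arms with common censoring.}
It remains to cancel the term $|\alpha_0|V$, which comes from the indicators. Take a dyadic $m\asymp h^{2/7}$ and
\[
\mathcal M=\{m^4,m^2,m\}.
\]
For large $n$, $h\notin\mathcal M$. Let $P^A$ have parameters $(\theta,\lambda,G_0+\gamma)$, with a non-random $\gamma\in\mathcal F_{m^4}(\zeta)$. The difference $P^A-P^0$ has components $\gamma S_j$ and $r_j\lambda\gamma S_j$. These differences form a compact convex set $\mathcal C$, with
\[
D=D(z)=\sup_{\gamma\in\mathcal F_{m^4}(\zeta)}\int\gamma\Big(\sum_ju_jS_j+\lambda B_1\Big).
\]
Apply \eqref{eq:rough} at scale $m^4$, and then \eqref{eq:chain} at scales $m^2$ and $m$. This gives, in turn,
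\[
\|B_1\|_1\lesssim m^{-4}D+m^4M,\qquad
\|B_2\|_1\lesssim m^{-6}D+m^2M,\qquad
\|B_3\|_1\lesssim m^{-7}D+mM .
\]
By \eqref{eq:vdm}, $m^7V\lesssim D+m^8M$, that is,
\[
h^2V\lesssim D+h^{16/7}M .
\]
Now $|\alpha_0|\lesssim ch^2$ and $16/7>9/4$. For small $c$ and large $n$, \eqref{eq:tar2} therefore gives $\langle\bar P^B-P^0,z\rangle\le D(z)+h^{9/4}M$ for all $z$. Lemma~\ref{lem:dual} provides $\gamma$ for which \eqref{eq:goal} holds. This proves the last entry of Table~\ref{tab}. \qed

\section*{C. Proof of Theorem 3}

\noindent{\bf Part (i).}
Use the notation of Supplement~A. Put $s_1=(\log n/n)^{1/7}$ and $s_2=(\log n/n)^{1/9}$, and take the pilots
\[
\wt H_j(t)=\wh H_j[K_{s_1}(t-\cdot)],\qquad \wt g_j(t)=\wh g_{1j}[K_{s_2}(t-\cdot)].
\]
For $p\le2$, the summands of their $p$th derivatives have sizes $O(s_1^{-p-2})$ and $O(s_2^{-p-3})$, and variances $O(s_1^{-2p-3})$ and $O(s_2^{-2p-5})$. The Bernstein argument for \eqref{eq:pilot} bounds the deviations on $J$ by $O(s_1^{2-p})$ and $O(s_2^{2-p})$, with probability $1-O(1/n)$. On this event, the pilots have two bounded derivatives and uniform errors $O(s_1^2)$ and $O(s_2^2)$. Hence
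\[
\int\omega\,\frac{g_{1j}}{H_j}=\int\frac{\omega}{\wt H_j}\,g_{1j}-\int\frac{\omega\wt g_j}{\wt H_j^2}\,(H_j-\wt H_j)+O(s_1^2s_2^2).
\]
Both integrals on the right are estimated with error $O(n^{-1/2})$ by \eqref{eq:var}. The remainder is of order $(\log n/n)^{32/63}=o(n^{-1/2})$. The first identity in \eqref{eq:id} completes the argument.

\medskip\noindent{\bf Part (ii).}
After changing the signs of $\theta$ and the $x_j$ if necessary, $\Theta$ contains a right neighbourhood of zero. With $h$ as in the reduction of Supplement~B, put
\[
\theta'=h^{1/8},\qquad \eta=ch^{17/8},\qquad \theta=\theta'-\eta,\qquad \beta=\eta/\theta'=ch^2 .
\]
We have $r_j=r_j'(1-\eta x_j)+O(\eta^2)$ and $x_j=(r_j'-1)/\theta'+O(\theta')$. Hence
\[
r_j=(1+\beta)r_j'-\beta r_j'^{\,2}+O(ch^{9/4})\qquad(j\le k).
\]
This is \eqref{eq:quad} with $\alpha_0=0$. The derivation of \eqref{eq:tar2} does not use separation of the $r_j$. With $\mathcal M=\emptyset$ and $P^A=P^0$, it gives \eqref{eq:goal} for small $c$. Both families have censoring function $G_0$ in every arm, so $R_n\gtrsim h^{17/8}\asymp n^{-17/36}$ in all three models.

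\medskip\noindent{\bf Part (iii).}
Fix $\theta$, and take $\mathcal M=\emptyset$ and $G_j=G_0$. Let $h$ be dyadic and comparable to a small multiple of $n^{-1/5}$. Let $\ell$ equal $h\zeta(t/h)$ on one $h$-cell and zero elsewhere. By \eqref{eq:gram} and Lemma~\ref{lem:chi}, the releases for the cumulative baselines $t+\ell(t)$ and $t-\ell(t)$ are within total variation $1/2$. Their survivor functions are at uniform distance of order $h$, which proves the claim. \qed

\end{document}
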